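# Nonnegative Tensor Factorization without Coseparability: Beating Slice Selection Is NP-Hard at Tubal Rank One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative Tensor Factorization (NTF) under the t-product approximates a nonnegative $m\times n\times p$ tensor by a product of two nonnegative tensors of inner dimension $r$. Keeping the $r$ largest horizontal slices always gives squared relative Frobenius error at most $1-r/m$. We prove that, unless P = NP, no polynomial-time algorithm improves this worst-case guarantee by any constant $\varepsilon>0$, even on tensors that have an exact nonnegative factorization of inner dimension one. This holds for all fixed $1\le r<m$, with $n$ a constant depending on $m$ and $\varepsilon$, so that only the tube length $p$ grows. In particular, it is NP-hard to distinguish nonnegative tubal rank one from full nonnegative tubal rank. In contrast, the minimal core of an exact coseparable factorization can be found in polynomial time, and it is unique up to permutation, scaling and cyclic shifts.

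## 1. Introduction

Nonnegative Matrix Factorization (NMF) describes a nonnegative matrix as a sum of $r$ nonnegative rank-one parts. Exact NMF is NP-hard when $r$ is part of the input [19], but it is solvable in polynomial time for each fixed $r$ [2, 12]. A best rank-one approximation comes from the SVD. Best rank-two approximation was recently shown to be NP-hard [18]. Still, for fixed $r$ and $\varepsilon$, a matrix that admits relative error $\varepsilon$ can be factored with relative error $O(r^{1/4}\sqrt\varepsilon)$ in polynomial time [2]. Thus, for exactly factorable matrices, assumptions such as separability [2] and coseparability [13] are needed for polynomial running time only when the rank grows.

For third-order data, the t-product of Kilmer and Martin [10] replaces the multiplication of entries by the cyclic convolution of tubes. The corresponding NTF was developed in [7]. Chen, Huang and Wei [4] introduced coseparable NTF, in which a few horizontal and lateral slices generate the whole tensor, and related it to the t-CUR decomposition. They left open whether the minimal core is unique for general factors. For the related convolutive NMF, Degleris and Gillis [5] proved recovery under a separability condition.

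This raises the question of what can be computed when the generating slices are absent from the data. NTF contains NMF as the case $p=1$, but this gives no hardness for exactly factorable tensors of fixed rank. The unconstrained problem is solved by the t-SVD. At tubal rank one, what remains is essentially to find one filter that makes both factors nonnegative. We show that it is NP-hard to make any constant progress on this problem beyond copying slices.

Our contributions are the following.

1. We determine the approximation threshold of NTF in the Frobenius norm, for tubes of unbounded length. For fixed $r<m$, the best squared relative error that can be guaranteed in polynomial time is $1-r/m$, unless P = NP. The lower bound holds on tensors of nonnegative tubal rank one with a constant number of horizontal and lateral slices.
2. We characterize all exact coseparable cores, which answers the uniqueness question of [4]. This part adapts the standard extreme-ray argument for matrices [2, 13].

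The reduction uses several known ideas. Its first gadget checks secret shares of a coloring, in the manner of zero-knowledge proofs [9]. The gap is amplified by parallel repetition [15] and analyzed by correlated sampling, as in [6, 8]. Sidon sets were used to position gadgets in the proof that recognizing sumsets is NP-complete [1], which is the closest hardness result for convolution known to us. That result concerns supports, whereas we need exact values in one case and large error in the other. For this we use a point-line incidence bound [3, 17].

Section 2 collects definitions and quoted results. Section 3 states the main theorem, reduces it to two propositions, and treats coseparable tensors. Sections 4 and 5 prove the two propositions, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation

Calligraphic letters denote third-order tensors. We abbreviate the tube $\mathcal A_{ij:}$ to $\mathcal A_{ij}$ and view it as a function on $\mathbb Z_p$. Inner products and norms of tubes and tensors are unnormalized, and $\|\cdot\|$ is the Euclidean or Frobenius norm. For tubes we put
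$$(f*g)(t)=\sum_s f(s)g(t-s),\qquad \check f(t)=f(-t),\qquad \widehat f(\xi)=\sum_t f(t)e^{-2\pi \mathrm i\xi t/p}.$$
We also use $*$ and $\check{\ }$ for measures and densities on powers of $\mathbb T=\mathbb R/\mathbb Z$, where integrals refer to the uniform probability measure.

The Fejér kernel $F_L(t)=\sum_{|s|<L}(1-|s|/L)e^{2\pi \mathrm i st}$ is an even probability density on $\mathbb T$. Its coefficients show that
$$\sup F_L*F_L\le L,\qquad \int (F_L*F_L)^2\ge L/16. \tag{2.1}$$

### 2.2. Tensor t-product

**Definition 2.1** ([10], t-product). For $\mathcal W\in\mathbb R^{m\times r\times p}$ and $\mathcal H\in\mathbb R^{r\times n\times p}$, set $(\mathcal W*\mathcal H)_{ij}=\sum_l\mathcal W_{il}*\mathcal H_{lj}$. The transpose is given by $(\mathcal A^\top)_{ji}=\check{\mathcal A}_{ij}$.

The tubal rank $\mathsf{rank}_t(\mathcal A)$ is the least inner dimension $r$ of a factorization $\mathcal A=\mathcal W*\mathcal H$. Requiring real nonnegative factors defines $\mathsf{rank}_t^+(\mathcal A)$, which is at most $\min\{m,n\}$ for $\mathcal A\ge0$.

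**Definition 2.2** (Nonnegative correlation). Put
$$[\mathcal W,\mathcal H]^2=\sum_{i,l,l',j}\|\mathcal W_{il}*\mathcal H_{l'j}\|^2=\frac1p\sum_\xi\|\widehat{\mathcal W}(\xi)\|^2\,\|\widehat{\mathcal H}(\xi)\|^2. \tag{2.2}$$
For nonzero $\mathcal A\ge0$, let
$$\gamma(\mathcal A)=\sup\frac{\langle\mathcal A,\mathcal W*\mathcal H\rangle}{\|\mathcal A\|\,[\mathcal W,\mathcal H]},$$
where the supremum is over nonzero $\mathcal W,\mathcal H\ge0$ of any inner dimension.

The Fourier expression in (2.2) gives
$$\|\mathcal W*\mathcal H\|\le[\mathcal W,\mathcal H]. \tag{2.3}$$
Hence $\gamma\le1$, and the map $\mathcal A\mapsto\gamma(\mathcal A)\|\mathcal A\|$ is 1-Lipschitz. Also $\gamma(\mathcal A^\top)=\gamma(\mathcal A)$.

**Lemma 2.3.** *If $\mathcal W,\mathcal H\ge0$ have inner dimension $r$, then $\|\mathcal A-\mathcal W*\mathcal H\|^2\ge(1-r\gamma(\mathcal A)^2)\|\mathcal A\|^2$.*

*Proof.* Let $\mathcal B_l=\mathcal W_{:l:}*\mathcal H_{l::}$ and $\mathcal B=\sum_l\mathcal B_l$. For inner dimension one, (2.3) is an equality. Nonnegativity gives $\sum_l\|\mathcal B_l\|^2\le\|\mathcal B\|^2$. Therefore
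$$\langle\mathcal A,\mathcal B\rangle\le\gamma(\mathcal A)\|\mathcal A\|\sum_l\|\mathcal B_l\|\le\sqrt r\,\gamma(\mathcal A)\|\mathcal A\|\|\mathcal B\|.$$
Expand $\|\mathcal A-\mathcal B\|^2$ and minimize over $\|\mathcal B\|$. ∎

### 2.3. Quoted results

In a two-player game, a referee draws a pair of questions, each player sees one of them and answers, and the referee accepts or rejects. The *value* is the largest acceptance probability. Shared randomness does not increase it.

- **Gap coloring** [14]. There are constants $\Delta$ and $\delta_0>0$ such that the following is NP-hard for graphs of maximum degree at most $\Delta$: distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least a $\delta_0$ fraction of the edges monochromatic.
- **Parallel repetition** [15]. If a game has value at most $1-\delta$, then the game of winning $k$ independent copies has value at most $2^{-ck}$. Here $c>0$ depends only on $\delta$ and the number of possible answers.
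- **Singer sets** [16]. For a prime $q$ and $P=q^2+q+1$, there is a set $\Phi\subset\mathbb Z_P$ of size $q+1$ in which every nonzero residue occurs exactly once as a difference. Its translates are the lines of the projective plane over $\mathbb F_q$. It can be constructed in time polynomial in $q$.
- **Incidences** [17, Theorem 3]. For $q$ prime and $s\le q^{5/4}$, any $s$ points and $s$ lines in $\mathbb F_q^2$ have $O(s^{22/15})$ incidences. The same holds in the projective plane, since deleting a line and its points removes at most $2s$ incidences.
- **Linnik's theorem** [11]. The least prime congruent to $-1$ modulo $M$ is at most $M^{O(1)}$.

## 3. Complexity of NTF

### 3.1. General tensors

Let $\mathbf I$ index the $r$ horizontal slices of $\mathcal A$ of largest norm, and let $\mathcal I$ be the identity tensor. Then
$$\|\mathcal A-\mathcal I_{:\mathbf I:}*\mathcal A_{\mathbf I::}\|^2\le(1-r/m)\|\mathcal A\|^2. \tag{3.1}$$
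Our main theorem matches this bound.

**Theorem 3.1** (Approximation threshold). *For every $m\ge2$ and $\varepsilon\in(0,1)$ there is a constant $n\ge m$ for which the following is NP-hard. Given a tensor $\mathcal A\in\mathbb Z_+^{m\times n\times p}$ of tubal rank one, with entries written in unary, distinguish between the cases:*

*(i) $\mathsf{rank}^+_t(\mathcal A)=1$;*

*(ii) for every $r<m$ and all $\mathcal W\in\mathbb R_+^{m\times r\times p}$, $\mathcal H\in\mathbb R_+^{r\times n\times p}$,*
$$\|\mathcal A-\mathcal W*\mathcal H\|^2\ge\Big(1-\frac rm-\varepsilon\Big)\|\mathcal A\|^2 .$$

The proof rests on two propositions. Both algorithms are deterministic.

**Proposition 3.2** (Gap). *Fix $\varepsilon>0$. Given a graph of maximum degree at most $\Delta$, one can compute in polynomial time a tensor $\mathcal A$ of tubal rank one, with polynomially bounded nonnegative integer entries, such that $\mathsf{rank}_t^+(\mathcal A)=1$ if the graph is 3-colorable, and $\gamma(\mathcal A)\le\varepsilon$ if it is far.*

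**Proposition 3.3** (Slice reduction). *Fix $m\ge2$ and $\varepsilon>0$. Given a nonzero $\mathcal A\in\mathbb Z_+^{N\times n\times p}$, one can compute in polynomial time a nonzero $\mathcal A'\in\mathbb Z_+^{m\times n\times p'}$ with*
$$\gamma(\mathcal A')\le m^{-1/2}+\gamma(\mathcal A)+\varepsilon .$$
*The largest entry, the tubal rank and the nonnegative tubal rank do not increase.*

*Proof of Theorem 3.1.* Put $\varepsilon'=\varepsilon/(24m)$ and $n=\lceil\varepsilon'^{-2}\rceil$, and use both propositions with accuracy $\varepsilon'$. Start with the tensor of Proposition 3.2. Apply Proposition 3.3 to its transpose to obtain $n$ lateral slices. Transpose back and apply it again to obtain $m$ horizontal slices.

A 3-colorable graph gives case (i). A far graph gives $\gamma\le m^{-1/2}+4\varepsilon'$, so that $r\gamma^2\le r/m+\varepsilon$ for $r<m$. Lemma 2.3 then gives case (ii). ∎

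**Corollary 3.4.**

*(i) For each fixed $m\ge2$, it is NP-hard to distinguish $\mathsf{rank}_t^+=1$ from $\mathsf{rank}_t^+=m$ among tensors with $m$ horizontal slices.*

*(ii) Fix $r<m$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds nonnegative factors of inner dimension $r$ with squared relative error at most $1-r/m-\varepsilon$ for all such tensors with $\mathsf{rank}_t^+=1$.*

*(iii) If $m$ is unrestricted, the same is true for every fixed $r$ and every fixed relative error below $1$.*

*Proof.* For (i), take $\varepsilon<1/m$. For (ii), use Theorem 3.1 with $\varepsilon/2$, run the algorithm within its time bound, and check its output. For (iii), take $m$ large in (ii). ∎

### 3.2. Coseparable tensors

Following [4], we call $\mathcal A_{\mathbf{IJ}:}$ a *core* of $\mathcal A\ge0$ if $\mathcal A=\mathcal P_1*\mathcal A_{\mathbf{IJ}:}*\mathcal P_2$, where $\mathcal P_1,\mathcal P_2\ge0$ and the subtensors $(\mathcal P_1)_{\mathbf I::}$ and $(\mathcal P_2)_{:\mathbf J:}$ are identity tensors. A core is *minimal* if no index can be removed. A nonnegative square tensor is *monomial* if every horizontal slice and every lateral slice has exactly one nonzero entry. Multiplication by such a tensor permutes, scales and cyclically shifts slices.

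**Theorem 3.5** (Uniqueness of the core). *Any two minimal cores $\mathcal S,\mathcal S'$ of a nonzero tensor $\mathcal A\ge0$ have the same size, and $\mathcal S'=\mathcal D_1*\mathcal S*\mathcal D_2$ for some monomial $\mathcal D_1,\mathcal D_2$. For rational $\mathcal A$, a minimal core and its factors can be computed in polynomial time.*

*Proof.* The pair $(\mathbf I,\mathbf J)$ defines a core exactly when
$$\mathcal A=\mathcal P_1*\mathcal A_{\mathbf I::}\quad\text{and}\quad\mathcal A=\mathcal A_{:\mathbf J:}*\mathcal P_2\qquad\text{for some }\mathcal P_1,\mathcal P_2\ge0 .$$
Necessity follows by restricting the factorization to $\mathbf I$ and to $\mathbf J$. For sufficiency, overwrite the two relevant blocks by identities and substitute $\mathcal A_{\mathbf I::}=\mathcal A_{\mathbf{IJ}:}*\mathcal P_2$ into the first equation.

Consider the cone generated by all cyclic shifts of all lateral slices. It is pointed and polyhedral, and shifting permutes its extreme rays. The second equation says that the shifts of the slices in $\mathbf J$ generate this cone. This happens exactly when $\mathbf J$ represents every orbit of extreme rays.

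A minimal $\mathbf J$ therefore has one slice from each orbit, and two minimal choices satisfy $\mathcal A_{:\mathbf J':}=\mathcal A_{:\mathbf J:}*\mathcal D_2$ with $\mathcal D_2$ monomial. Likewise $\mathcal A_{\mathbf I'::}=\mathcal D_1*\mathcal A_{\mathbf I::}$, which proves uniqueness. For the algorithm, delete indices one at a time and test the two equations by linear programming. ∎

**Remark 3.6.** Suppose $\mathcal A=\mathcal W*\mathcal H$ with nonnegative factors of inner dimension one. Then $\begin{bmatrix}\mathcal I&\mathcal H\\ \mathcal W&\mathcal A\end{bmatrix}$ has a $1\times1$ core. So Corollary 3.4 already applies to co-$(1,1)$-separable tensors from which one horizontal and one lateral slice have been removed.

## 4. From colorings to tensors

This section proves Proposition 3.2. Let $G=(V,E)$ be a simple graph without isolated vertices. By taking disjoint copies we may assume that $|E|$ exceeds any given constant.

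Put $d=2\Delta$. We may also assume that there is a relation $R\subset E\times E$ that contains all pairs of equal or adjacent edges, and in which each edge occurs exactly $d$ times in each position. Indeed, if $e$ meets $d_e$ edges including itself, take copies of $G$ indexed by $\mathbb Z_d$, and add the pairs $(e^{(s)},e^{(s+t)})$ for $1\le t\le d-d_e$.

### 4.1. Measures that hide a coloring

Let $\Omega$ be the torus with coordinates $y_{x,1},y_{x,2}$ for each vertex $x$, and $\tau_{e,1},\tau_{e,2},\tau_{e,3},\sigma_{e,1},\sigma_{e,2}$ for each edge $e$. Put $y_{x,3}=-y_{x,1}-y_{x,2}$. Orient each edge $e=(x,x')$, and say that the nine coordinates of $e,x,x'$ *belong* to $e$. Define
$$\pi_{e,0}=(\tau_{e,1},\tau_{e,2},\tau_{e,3}),\qquad \pi_{e,a}=(y_{x,a},\,y_{x',a},\,\tau_{e,a},\,\sigma_{e,1},\,\sigma_{e,2})\quad(a=1,2,3).$$

Use the subgroup $C=\{0,\pm\frac13\}\subset\mathbb T$ as the set of colors. Given $c:V\to C$, put
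$$\tilde y_{x,1}=y_{x,1},\qquad \tilde y_{x,2}=y_{x,2},\qquad \tilde y_{x,3}=y_{x,3}+c_x .$$
These three shares sum to $c_x$. Let $\tilde\pi_{e,t}$ be $\pi_{e,t}$ with $\tilde y$ in place of $y$. Each edge has five probability measures on $\Omega$.

- For $t\le3$, the measure $\mu_{e,t}$ is uniform on the coset $\{\tilde\pi_{e,t}=0\}$.
- To sample $\mu_{e,4}$, draw the four vertex coordinates of $e$ uniformly from $C$, and $\sigma_{e,1},\sigma_{e,2}$ uniformly from $\{\pm\frac13\}$. Draw the coordinates not belonging to $e$ uniformly from $\mathbb T$. All draws are independent. Let $\mathsf s=1$ if $\sigma_{e,1}=\sigma_{e,2}$ and $\mathsf s=-1$ otherwise, and set
$$\tau_{e,a}=\mathsf s\,(\tilde y_{x,a}-\tilde y_{x',a}),\qquad a=1,2,3. \tag{4.1}$$

Below, $\rho,\rho'$ range over $E\times\{0,\dots,4\}$, and $\kappa$ ranges over $E\times\{0,\dots,3\}$. We call the second component the *type*.

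**Lemma 4.1.** *The measure $\mu_\rho*\check\mu_{\rho'}$ is the same for all colorings that are proper on the edges of $\rho$ and $\rho'$. For such colorings, $\mu_\rho*\check\mu_\kappa$ is invariant under $\ker\pi_\kappa$. Its image under $\pi_\kappa$ is uniform on a subset of $C^J$ in some set $J$ of entries, and independently uniform on $\mathbb T$ in the others. The entries in $J$ involve only coordinates that belong to both edges.*

*Proof.* Let $X\sim\mu_\rho$ and $Y\sim\mu_\kappa$ be independent. Invariance is clear, and $\pi_\kappa(X-Y)=\tilde\pi_\kappa(X)$. There are four cases.

1. Suppose $\rho$ has type at most 3. The entries common to $\tilde\pi_\rho$ and $\tilde\pi_\kappa$ vanish. The others are independent and uniform, because any two of $y_{x,1},y_{x,2},y_{x,3}$ form a coordinate system on $\mathbb T^2$.
2. Suppose $\rho=(e,4)$ and $\kappa=(e,a)$ with $a\ge1$. The two shares are independent and uniform on $C$. So the image is uniform on the 36 points allowed by (4.1).
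3. Suppose $\rho=(e,4)$ and $\kappa=(e,0)$. Given $\mathsf s$, the triple $\tau_e$ is uniform among the triples in $C^3$ with sum $\mathsf s(c_x-c_{x'})$. Since $c_x\ne c_{x'}$, the image is uniform on the 18 triples with nonzero sum.
4. Suppose $\rho=(e,4)$ and $\kappa$ lies on another edge. A share at a common vertex, if present, is uniform on $C$. The remaining entries are independent and uniform on $\mathbb T$.

It remains to compare two measures of type 4. If their edges differ, the difference is uniform on $C^2$ at a common vertex, if there is one, and independently uniform on $\mathbb T$ elsewhere. Finally, $\mu_{e,4}$ depends only on $c_x-c_{x'}=\pm\frac13$. Negating all coordinates preserves $\mathsf s$ and exchanges the two possible measures. They therefore have the same $\mu_{e,4}*\check\mu_{e,4}$. ∎

Fix a small constant $\eta<1/6$ with $1/\eta$ an integer. Let $\chi_\kappa$ be the uniform probability density on the set where all entries of $\pi_\kappa$ lie in $[-\eta,\eta]$. By Lemma 4.1,
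$$\mu_\rho*\check\mu_\kappa*\chi_\kappa=K_{\rho\kappa}\mathbf 1_{S_{\rho\kappa}} \tag{4.2}$$
for a closed set $S_{\rho\kappa}$ of measure $1/K_{\rho\kappa}$. This set does not depend on a coloring. Up to renaming coordinates there are finitely many such sets, so $K_{\rho\kappa}\le K_*$ for a constant $K_*$. If the two edges are disjoint, then $K_{\rho\kappa}=1$.

Consider the following game. The referee picks $(\rho,\kappa)$ uniformly among the pairs whose edges are related by $R$. Each player assigns multiples of $\eta$ to the nine coordinates belonging to that player's edge. The answers $X_\rho,Y_\kappa$ are accepted if $X_\rho-Y_\kappa$ is within sup-distance $2\eta$ of $S_{\rho\kappa}$. This test uses only coordinates that both players supply.

**Lemma 4.2.** *If $\eta$ is small enough in terms of $\delta_0$ and $G$ is far, then the game has value at most $1-\delta_0/(40d)$.*

*Proof.* Fix a deterministic strategy that is rejected with probability $\delta_1$. Call $e$ *good* if all question pairs with $\rho$ on $e$ are accepted. There are $20d$ such pairs for each edge, so at most $20d\delta_1|E|$ edges are not good.

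Choose an edge $e(x)$ at each vertex $x$, and put
$$w_x=\sum_{a=1}^3y_{x,a}(Y_{e(x),a})\in\mathbb T.$$
Write $\approx$ for equality in $\mathbb T$ up to $O(\eta)$, with absolute constants.

Let $e=(x,x')$ be good. The answer $X_{e,a}$ is accepted against every related $\kappa$. By case 1 above, for $a,a'\in\{1,2,3\}$,
$$y_{x,a}(Y_{e,a})\approx y_{x,a}(Y_{e(x),a}),\qquad \tau_{e,a}(Y_{e,a})\approx\tau_{e,a}(Y_{e,0}),\qquad \sigma_e(Y_{e,a})\approx\sigma_e(Y_{e,a'}).$$
The first relation also holds at $x'$.

Put $D_t=X_{e,4}-Y_{e,t}$. By case 2, each $\sigma_e(D_a)$ is near a point of $\{\pm\frac13\}^2$, and for small $\eta$ this point is the same for all $a$. Hence there is a single sign $\mathsf s$ with
$$\tau_{e,a}(D_0)\approx\tau_{e,a}(D_a)\approx\mathsf s\big(y_{x,a}(D_a)-y_{x',a}(D_a)\big).$$
Sum over $a$. By case 3, the left side becomes $\approx\pm\frac13$. Since $\sum_ay_{x,a}(X_{e,4})=0$, and likewise at $x'$, the right side becomes $\approx-\mathsf s(w_x-w_{x'})$.

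Now cut the circle into three equal arcs at a uniformly random position, and color $x$ by the arc containing $w_x$. A good edge is monochromatic with probability $O(\eta)$. Thus $\delta_0\le20d\delta_1+O(\eta)$, and we choose $\eta$ to make the last term at most $\delta_0/2$. ∎

### 4.2. The tensor of the repeated game

Fix a large integer $T$ and put $\Lambda=T^6$. Choose a constant $k$ such that, for far graphs, the $k$-fold repeated game has value at most $\Lambda^{-2}$.

Its questions are tuples $i=(\rho_1,\dots,\rho_k)$ and $j=(\kappa_1,\dots,\kappa_k)$. There are $N_1=(5|E|)^k$ of the first kind and $N_2=(4|E|)^k$ of the second. The question pairs form a biregular bipartite graph $Q$ of bounded degree and density $\theta=(d/|E|)^k$. Put $K=\Lambda/\theta$.

Let $F$ be the product of the kernels $F_L$ over the coordinates of $\Omega$, and put $a_{\rho\kappa}=K_{\rho\kappa}\mathbf 1_{S_{\rho\kappa}}*F*F$. Only finitely many sets occur, each depending on at most nine coordinates. Since Fejér kernels form an approximate identity, a large constant $L$ ensures that
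$$a_{\rho\kappa}\le K_{\rho\kappa},\qquad \int a_{\rho\kappa}^2\ge\Big(1-\frac1{2k}\Big)K_{\rho\kappa},\qquad a_{\rho\kappa}(X)\le\frac{K_{\rho\kappa}}\Lambda\ \text{ if }\operatorname{dist}(X,S_{\rho\kappa})\ge\eta. \tag{4.3}$$

For $(i,j)\in Q$ put $L_{ij}=\lceil K/\prod_hK_{\rho_h\kappa_h}\rceil$. On $\Omega^k\times\mathbb T^Q$ define the probability densities
$$u_i=\prod_{h=1}^k(\mu_{\rho_h}*F)(X_h)\prod_{j':(i,j')\in Q}F_{L_{ij'}}(t_{ij'}),$$
$$v_j=\prod_{h=1}^k(\mu_{\kappa_h}*\chi_{\kappa_h}*F)(X_h)\prod_{i':(i',j)\in Q}F_{L_{i'j}}(t_{i'j}).$$

Each position $h$ may use its own coloring. A choice of colorings is *admissible* for a set of questions if each coloring is proper on the edges that occur in its position. Any three questions have an admissible choice, because a graph with three edges is 3-colorable. If $G$ is 3-colorable, one choice is admissible for all questions.

By Lemma 4.1, the functions $u_i*\check u_{i'}$, $v_j*\check v_{j'}$ and $a_{ij}:=u_i*\check v_j$ do not depend on the choice, provided it is admissible for the two questions involved. Explicitly, $a_{ij}$ is $\prod_ha_{\rho_h\kappa_h}(X_h)$, multiplied by $(F_{L_{ij}}*F_{L_{ij}})(t_{ij})$ when $(i,j)\in Q$.

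Take $|E|$ so large that $K\ge K_*^k$ and $(1+dK_*/|E|)^k\le2$. Then (2.1) and (4.3) give three properties.

- **(P1)** For $(i,j)\in Q$, we have $a_{ij}\le2K$ and $\int a_{ij}^2\ge K/32$.
- **(P2)** For $(i,j)\in Q$, suppose the answers obtained by rounding two points $X,Y$ to multiples of $\eta$ are rejected. Then $a_{ij}(X-Y)\le2K/\Lambda$.
- **(P3)** The sum of $\sup a_{ij}$ over $(i,j)\notin Q$ is at most $2N_2$ for each fixed $i$, and at most $2N_1$ for each fixed $j$.

We now pass to a cyclic group. Each $u_i$ and $v_j$ is a trigonometric polynomial in a bounded number of coordinates, of degree less than $\max\{L,2K\}$ in each. So all their frequencies lie in a known set $\Sigma\subset\mathbb Z^D$ of polynomial size that contains $0$, where $D$ is the dimension of the torus.

Take a polynomially bounded odd prime $p>\max\{D|\Sigma|^2,2L,4K\}$. Find $\lambda\in\mathbb Z_p$ such that $\xi\mapsto\sum_{s=1}^D\xi_s\lambda^s \bmod p$ is injective on $\Sigma$. Such a $\lambda$ exists because each pair of frequencies excludes at most $D$ values. Define the homomorphism $\iota(t)=(t\lambda^s/p)_{s=1}^D$ from $\mathbb Z_p$ to the torus, and put
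$$z_i=\tfrac1p\,u_i\circ\iota,\qquad z_j=\tfrac1p\,v_j\circ\iota,\qquad \mathcal B_{ij}=\tfrac1p\,a_{ij}\circ\iota .$$
Here the two kinds of questions are treated as disjoint index sets. By injectivity, this restriction only relabels Fourier coefficients. Hence each $z_s$ is a probability vector, and under admissible colorings
$$\mathcal B_{ij}=z_i*\check z_j,\qquad \|\mathcal B_{ij}\|^2=\frac1p\int a_{ij}^2 . \tag{4.4}$$

### 4.3. Bounding the correlation

**Lemma 4.3.** *If $G$ is far, then $\gamma(\mathcal B)\le62/T$.*

*Proof.* Take nonzero $\mathcal W,\mathcal H\ge0$ of inner dimension $r$. Put $\alpha_{il}=\|\mathcal W_{il}\|_1$ and $\beta_{lj}=\|\mathcal H_{lj}\|_1$. Rescale so that $\sum\alpha_{il}^2=N_1$ and $\sum\beta_{lj}^2=N_2$. The term $\xi=0$ in (2.2) and property (P1) give, respectively,
$$[\mathcal W,\mathcal H]^2\ge\frac{N_1N_2}p,\qquad\|\mathcal B\|^2\ge\frac{\Lambda N_1N_2}{32p}. \tag{4.5}$$

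*Heavy questions.* Call $i$ heavy if $\sum_l\alpha_{il}^2>T^2$, and light otherwise. Do the same for $j$. At most a $T^{-2}$ fraction of each kind is heavy.

Since $\int a_{ij}^2\le\sup a_{ij}$, properties (P1) and (P3) bound the squared norm of a horizontal slice by $4\Lambda N_2/p$, and that of a lateral slice by $4\Lambda N_1/p$. So the tubes of $\mathcal B$ with a heavy index have total norm at most $16\|\mathcal B\|/T$. By (2.3), they contribute at most $16/T$ to the ratio defining $\gamma$.

*Light questions.* Let $X_{il}=\iota(t)$ and $Y_{lj}=-\iota(t')$, where $t,t'$ are independent with laws $\mathcal W_{il}/\alpha_{il}$ and $\mathcal H_{lj}/\beta_{lj}$. Terms of weight zero are omitted. Then
$$p\,\langle\mathcal B_{ij},(\mathcal W*\mathcal H)_{ij}\rangle=\sum_l\alpha_{il}\beta_{lj}\,\mathbb E\,a_{ij}(X_{il}-Y_{lj}). \tag{4.6}$$
For light $i,j$ we have $\sum_l\alpha_{il}\beta_{lj}\le T^2$. By (P3), the sum of (4.6) over light pairs outside $Q$ is at most $2T^2N_1N_2$.

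For $(i,j)\in Q$, let $\omega_{ijl}$ be the probability that the rounded points $X_{il},Y_{lj}$ are accepted. We build a strategy from them. The players share an infinite sequence of independent uniform pairs $(l,s)\in\{1,\dots,r\}\times[0,T^2]$. On a light question $i$ with nonzero weights, the first player takes the first pair with $s<\alpha_{il}^2$ and answers with a rounded sample of $X_{il}$. The second player does the same with $\beta_{lj}$ and $Y_{lj}$. Other questions are answered arbitrarily.

On light questions, both players stop at the same pair, with index $l$, with probability
$$\frac{\min(\alpha_{il},\beta_{lj})^2}{\sum_{l'}\max(\alpha_{il'},\beta_{l'j})^2}\ \ge\ \frac{\min(\alpha_{il},\beta_{lj})^2}{2T^2}.$$
Let $\sum'$ run over all $l$ and all light pairs in $Q$. The bound on the value of the game gives
$${\sum}'\min(\alpha_{il},\beta_{lj})^2\,\omega_{ijl}\le2T^2\Lambda^{-2}|Q| .$$
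Also $\sum'\max(\alpha_{il},\beta_{lj})^2\le2T^2|Q|$. The Cauchy–Schwarz inequality therefore yields $\sum'\alpha_{il}\beta_{lj}\omega_{ijl}\le2T^2|Q|/\Lambda$.

By (P1) and (P2), the expectation in (4.6) is at most $2K(\omega_{ijl}+1/\Lambda)$. So the sum of (4.6) over light pairs in $Q$ is at most $6T^2K|Q|/\Lambda=6T^2N_1N_2$. Dividing by the bounds (4.5), we obtain
$$\gamma(\mathcal B)\le\frac{16}T+\frac{8\sqrt{32}\,T^2}{\sqrt\Lambda}\le\frac{62}T. \qquad∎$$

### 4.4. Integer entries

Rounding $\mathcal B$ directly would destroy its rank. We instead round signed factors that can be computed without a coloring of $G$.

*Proof of Proposition 3.2.* For any two questions $s,s'$, of either kind, the number
$$Z_{ss'}(\xi)=\widehat z_s(\xi)\overline{\widehat z_{s'}(\xi)}$$
does not depend on the admissible colorings. It can be computed to any inverse polynomial accuracy by coloring only the edges in $s$ and $s'$.

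Let $\zeta=1/(C_0Tp)$, where $C_0$ is a large absolute integer. For each $0\le\xi<p/2$, approximate computation either finds $s_0$ with $Z_{s_0s_0}(\xi)\ge\zeta^2$, or certifies that $Z_{ss}(\xi)\le4\zeta^2$ for all $s$. In the first case put $x_s(\xi)=Z_{ss_0}(\xi)/\sqrt{Z_{s_0s_0}(\xi)}$. In the second put $x_s(\xi)=0$. Extend to all $\xi$ by conjugate symmetry, and note that $x_s(0)=1$.

Compute real rational tubes $w_s$, with a polynomially bounded common denominator, such that $|\widehat w_s-x_s|\le\zeta$ at every frequency. Fix $\xi$, and take colorings admissible for a set of questions that includes $s_0$ if it was found. Then there is a number $\widehat g(\xi)$ of modulus one with
$$|\widehat g(\xi)\widehat w_s(\xi)-\widehat z_s(\xi)|\le3\zeta \tag{4.7}$$
for all $s$ in that set. It is the phase of $\widehat z_{s_0}(\xi)$ in the first case, and $1$ in the second.

Let $\mathbf 1$ be the all-ones tube, and define
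$$\mathcal A_{ij}=(w_i+7\zeta\mathbf 1)*(\check w_j+7\zeta\mathbf 1).$$
Apply (4.7) at each frequency to the three questions $i,j,s_0$. Since $|\widehat z_s|\le1$, every Fourier coefficient of $w_i*\check w_j-\mathcal B_{ij}$ has modulus at most $7\zeta$, and hence so does every entry.

The entries of each $w_s$ sum to a number within $\zeta$ of $1$. So the added constants raise each entry by at least $7\zeta$ and at most $O(\zeta)$. Thus $\mathcal A\ge\mathcal B\ge0$, and $\mathcal A$ has tubal rank one. Since $\|\mathcal B_{ij}\|\ge p^{-1/2}$, a large $C_0$ gives $\|\mathcal A-\mathcal B\|\le\|\mathcal B\|/T$.

If $G$ is far, Lemma 4.3 and the Lipschitz property give $\gamma(\mathcal A)\le63/T$. We take $T\ge63/\varepsilon$.

If $G$ is 3-colorable, use one proper coloring throughout. The numbers $\widehat g(\xi)$ are then conjugate symmetric and $\widehat g(0)=1$. They define a real tube $g$ such that $g*\check g$ is the identity and $g*\mathbf 1=\mathbf 1$. By (4.7),
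$$f_s:=g*(w_s+7\zeta\mathbf 1)\ge z_s+4\zeta\mathbf 1>0$$
for every $s$. Moreover $\mathcal A_{ij}=f_i*\check f_j$, so $\mathsf{rank}_t^+(\mathcal A)=1$. Clearing denominators completes the proof. ∎

## 5. Reducing the number of slices

To prove Proposition 3.3, we store the old slices at different positions within longer tubes. The positions are taken from a Singer set $\Phi\subset\mathbb Z_P$, where $P=q^2+q+1$ and $q$ is prime.

### 5.1. An incidence estimate

Put $\delta=1/400$. For $\alpha:\mathbb Z_P\to\mathbb R_+$, call a position $a$ *heavy* if $\alpha(a)>q^{-1/2+\delta}\|\alpha\|$, and *light* otherwise. At most $q^{1-2\delta}$ positions are heavy.

**Lemma 5.1.** *Let $\alpha,\beta:\mathbb Z_P\to\mathbb R_+$. Summing over $a$ light for $\alpha$ and $b$ light for $\beta$, we have*
$$\sum_{a+b\in\Phi}\alpha(a)\beta(b)=O(q^{1/2-\delta})\Big(\|\alpha\|\|\beta\|+\frac{\|\alpha\|_1\|\beta\|_1}q\Big).$$

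*Proof.* Normalize $\|\alpha\|=\|\beta\|=1$ and put $Y=1+\|\alpha\|_1\|\beta\|_1/q$. Call a position *tiny* if its value is at most $q^{-1/2-3\delta}$. Each function has at most $q^{1+6\delta}$ positions that are not tiny.

The condition $a+b\in\Phi$ says that the point $a$ lies on the line $\Phi-b$. By the incidence bound, the pairs with neither position tiny contribute
$$O\big(q^{-1+2\delta}\,q^{(1+6\delta)22/15}\big)=O(q^{1/2-\delta}).$$

The remaining pairs are covered by two sums in which one function is restricted to its light positions and the other to its tiny positions. Such restrictions $\alpha',\beta'$ satisfy
$$\|\alpha'\|^2\|\beta'\|^2\le\|\alpha'\|_\infty\|\beta'\|_\infty\|\alpha\|_1\|\beta\|_1\le q^{-2\delta}Y .$$
The difference set property gives $|\widehat{\mathbf 1}_\Phi(\xi)|=\sqrt q$ for $\xi\ne0$. Hence
$$\langle\mathbf 1_\Phi,\alpha'*\beta'\rangle\le\sqrt q\,\|\alpha'\|\|\beta'\|+\frac{q+1}P\|\alpha\|_1\|\beta\|_1\le2q^{1/2-\delta}Y. \qquad∎$$

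### 5.2. Proof of Proposition 3.3

Let $C_1$ be a large constant depending on $\varepsilon$. Apply Linnik's theorem to a suitable multiple of $p$. This gives a polynomially bounded prime
$$q\ge(C_1mNnp)^{1/\delta},\qquad q\equiv-1\pmod p .$$
Then $P\equiv1\pmod p$, so $\mathbb Z_{p'}\cong\mathbb Z_p\times\mathbb Z_P$ for $p'=pP$.

Put $M=\lfloor q/(mN)\rfloor$. Choose disjoint sets $\Phi_{i\rho}\subset\Phi$ of size $M$, for $1\le i\le m$ and $1\le\rho\le N$. Define
$$\mathcal A'_{ij}(\cdot,x)=\begin{cases}\mathcal A_{\rho j}&\text{if }x\in\Phi_{i\rho}\text{ for some }\rho,\\0&\text{otherwise.}\end{cases}$$
Then $\|\mathcal A'\|^2=mM\|\mathcal A\|^2$. The tensor $\mathcal A'$ is obtained by placing $\mathcal A$ on the subgroup $\mathbb Z_p\times\{0\}$ and multiplying on the left by the tensor with tubes $\mathbf 1_{\{0\}\times\Phi_{i\rho}}$. So neither rank increases, and neither does the largest entry.

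To bound $\gamma(\mathcal A')$, take $\mathcal W,\mathcal H\ge0$ with tube length $p'$. Put $f_{ila}=\mathcal W_{il}(\cdot,a)$ and $g_{lbj}=\mathcal H_{lj}(\cdot,b)$. Then
$$\langle\mathcal A',\mathcal W*\mathcal H\rangle=\sum_{l,i,\rho,j}\ \sum_{a+b\in\Phi_{i\rho}}\langle\mathcal A_{\rho j},f_{ila}*g_{lbj}\rangle, \tag{5.1}$$
and every term is nonnegative. Let $\widehat f(\xi)$ and $\widehat g(\xi)$ be the arrays of Fourier coefficients of these tubes at $\xi\in\mathbb Z_p$. Nonnegativity also gives
$$\frac1p\sum_\xi\|\widehat f(\xi)\|^2\|\widehat g(\xi)\|^2=\sum_{i,l,a,l',b,j}\|f_{ila}*g_{l'bj}\|^2\le[\mathcal W,\mathcal H]^2. \tag{5.2}$$

For each $l$, define heavy and light positions using
$$\alpha_l(a)=\sum_i\|f_{ila}\|_1,\qquad\beta_l(b)=\sum_j\|g_{lbj}\|_1 .$$
We cover the terms of (5.1) by three groups.

*(i) Terms with $a$ heavy.* Fix $l$ and $\xi$. Form a matrix with rows $(b,j)$ and columns $(i,a)$, where $a$ is heavy. Its entry is $\overline{\widehat{\mathcal A}_{\rho j}(\xi)}$ if $a+b\in\Phi_{i\rho}$, and zero if there is no such $\rho$. Each column has squared norm $M\|\widehat{\mathcal A}(\xi)\|^2$.

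Two columns with the same $a$ have disjoint supports. Two columns with different $a$ overlap in at most one value of $b$, by the difference set property. Their inner product therefore has modulus at most $\|\widehat{\mathcal A}(\xi)\|^2$.

There are at most $mq^{1-2\delta}$ columns. Row sums of the Gram matrix thus bound the squared operator norm by $(M+mq^{1-2\delta})\|\widehat{\mathcal A}(\xi)\|^2$. Parseval's identity, Cauchy–Schwarz in $l$ and $\xi$, and (5.2) bound this group by
$$\sqrt{M+mq^{1-2\delta}}\ \|\mathcal A\|\,[\mathcal W,\mathcal H].$$

*(ii) Terms with $b$ heavy.* These sum to $\langle\mathcal A,\widetilde{\mathcal W}*\widetilde{\mathcal H}\rangle$, where the inner index runs over pairs $(l,b)$ with $b$ heavy for $\beta_l$, and
$$\widetilde{\mathcal W}_{\rho,(l,b)}=\sum_i\sum_{a\in\Phi_{i\rho}-b}f_{ila},\qquad\widetilde{\mathcal H}_{(l,b),j}=g_{lbj}.$$
For fixed $l$, the map from $f$ to $\widetilde{\mathcal W}$ is a zero-one matrix with rows $(\rho,b)$ and columns $(i,a)$. Each row has $mM$ ones, and rows with the same $b$ have disjoint supports. For $b'\ne b$, a row $(\rho,b)$ has total overlap at most one with all the rows $(\rho',b')$.

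The squared operator norm is therefore at most $mM+q^{1-2\delta}$. Applying this at each frequency, and using (5.2) and the definition of $\gamma$, we bound this group by
$$\gamma(\mathcal A)\sqrt{mM+q^{1-2\delta}}\ \|\mathcal A\|\,[\mathcal W,\mathcal H].$$

*(iii) Terms with $a$ and $b$ light.* Each term is at most $\|\mathcal A\|\,\|f_{ila}\|_1\|g_{lbj}\|_1$, and the position $a+b$ determines $\rho$. So this group is at most $\|\mathcal A\|$ times the sum over $l$ of the left side of Lemma 5.1 for $\alpha_l,\beta_l$.

Put $U^2=\sum_{l,l'}\|\alpha_l*\beta_{l'}\|^2$. Nonnegative functions on $\mathbb Z_P$ satisfy $\|\alpha\|\|\beta\|\le\|\alpha*\beta\|$ and $\|\alpha\|_1\|\beta\|_1\le\sqrt P\,\|\alpha*\beta\|$. By Cauchy–Schwarz in $l$,
$$\sum_l\|\alpha_l\|\|\beta_l\|\le U,\qquad\sum_l\|\alpha_l\|_1\|\beta_l\|_1\le2qU .$$
Each value of $\alpha_l*\beta_{l'}$ is a sum of $mnp$ entries of the tubes $\mathcal W_{il}*\mathcal H_{l'j}$, and different values use different entries. Hence $U^2\le mnp\,[\mathcal W,\mathcal H]^2$. This group is therefore at most
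$$O\big(q^{1/2-\delta}\sqrt{mnp}\big)\,\|\mathcal A\|\,[\mathcal W,\mathcal H].$$

Add the three bounds and divide by $\|\mathcal A'\|[\mathcal W,\mathcal H]$. Since $M\ge q/(2mN)$ and $\gamma(\mathcal A)\le1$, we get
$$\gamma(\mathcal A')\le m^{-1/2}+\gamma(\mathcal A)+O\big(q^{-\delta}\sqrt{mNnp}\big).$$
The last term is at most $\varepsilon$ when $C_1$ is large. ∎

## 6. Conclusion

Under the t-product, low nonnegative rank alone does not make factorization tractable. Unless P = NP, even the promise of an exact rank-one nonnegative factorization does not allow a polynomial-time algorithm to improve on the guarantee (3.1) by a constant. When the generating slices are present in the data, the exact minimal core is essentially unique and linear programming finds it.

The lower bound is a worst-case statement, and the tube length in the reduction is a polynomial of very large degree. It does not address random data or short tubes. It also remains open whether the threshold $1-r/m$ holds for square tensors with $n=m$.
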